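# A Short Proof of the Maxcut Gap after a Fixed Number of Sherali-Adams Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fernandez de la Vega and Kenyon-Mathieu proved that, for every $\epsilon>0$ and every fixed $t$, the standard linear program for Maxcut still has integrality gap at least $2-\epsilon$ after $t$ rounds of Sherali-Adams lift-and-project. We give a short, self-contained proof of this theorem. On a graph of large girth, a single formula assigns a real weight, possibly negative, to every cut. Pairing off the terms of the formula shows that these weights induce a true probability distribution on every small set of vertices.

## 1 Introduction

The integrality gap of a linear programming relaxation is the worst ratio between its optimum and the integer optimum. For Maxcut, the standard relaxation has gap arbitrarily close to 2 [13], so it guarantees no more than a random cut does. Semidefinite programming does much better [8]. It is therefore natural to try to strengthen the linear program, either with all valid constraints on a bounded number of vertices or with the lift-and-project method of Sherali and Adams [15].

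Fernandez de la Vega and Kenyon-Mathieu [6] showed that both attempts fail. Their main theorem, which is Theorem 3.1 below, says that the gap remains at least $2-\epsilon$ after any fixed number of Sherali-Adams rounds. This paper gives a simpler proof. We do not discuss their separate, positive result on dense graphs.

The task is to give every small set of vertices a distribution over cuts, in such a way that the distributions agree exactly on overlaps. In [6], each set is embedded in an auxiliary tree, which is labeled at random. Different trees agree only approximately, so the probabilities are redefined by a recursion, and an error analysis shows that they stay nonnegative. Khot, Tulsiani and Worah [11] also proceed by approximation and correction, for more general constraints; see the discussion in [7].

The simplest earlier approach that we know is that of Charikar, Makarychev and Makarychev [2], which even handles $n^{\gamma}$ rounds on $n$ vertices, for some $\gamma=\gamma(\epsilon)>0$. For fixed $t$ it can be shortened, because the relevant subgraphs are forests. One must still run a random process on these forests, compare its correlations with globally prescribed ones, absorb the error to get positive semidefinite matrices, and round the resulting vectors with a random hyperplane.

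Our proof needs none of these steps. Here is the idea. We define one signed measure on the cuts of the whole graph, so its marginals agree automatically. Each marginal probability is a sum of terms $\pm w(|J|)$ over certain sets $J$ of edges. Let $J_0$ be the smallest set with a minus sign. Symmetric difference with $J_0$ matches each negative set with a positive set of at most twice its size. We choose a weight $w$ that barely changes when its argument doubles, so each pair loses very little. The set $J_0$ itself is matched with the empty set, and the gain from that pair covers all the losses.

Several ingredients are borrowed. The instances are the usual sparse random graphs with short cycles deleted [5, 13, 6]. Consistent local distributions are known to be the marginals of signed measures [1, 3]; see also the pseudo-densities of [12]. Defining moments through products of a few parity constraints goes back to Grigoriev [9] and Schoenebeck [14], and our formula is a reweighted high-temperature expansion of the Ising model. The matching is the textbook way of showing that a nontrivial character sums to zero. Slowly varying weights are suggested by the fact that a small enough power of any $k$-point metric is Euclidean [4]. What is new, to our knowledge, is the use of this matching with a logarithmic weight to prove nonnegativity directly.

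The price of simplicity is a girth that is doubly exponential in $t$, which is harmless when $t$ is fixed. A remark in [6] extends the bounded support result to sets of $O(\log^{1/5}n)$ vertices. To cover that range as well, Appendix B uses a different weight to reach $\Omega_\epsilon(\sqrt{\log n})$ rounds. The main proof does not depend on that appendix. We do not recover the $n^\gamma$ rounds of [2].

## 2 Constraints of bounded support

Let $G=(V,E)$ be a simple graph on $n$ vertices. We write a cut as a vector $z\in\{\pm1\}^V$, and we let $x_{ij}(z)=(1-z_iz_j)/2$ indicate whether it separates $i$ from $j$. The standard relaxation has a variable $x_{ij}$ for each pair of vertices. It maximizes $\sum_{ij\in E}x_{ij}$ over the polytope $K$ given by

$$0\le x_{ij}\le1,\qquad x_{ij}\le x_{il}+x_{lj},\qquad x_{ij}+x_{il}+x_{lj}\le 2\qquad(i,j,l\text{ distinct}).$$

**Theorem 2.1** ([6]). *Fix $\epsilon>0$ and $k\ge2$. Add to $K$ every linear inequality that holds for all cuts and involves at most $k$ vertices. The resulting program has integrality gap at least $2-\epsilon$.*

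We begin with the fractional solution.

**Definition 1.** Given $k\ge2$ and $0<\delta<1$, let $R=2^{2^k/\delta}$ and

$$w(0)=1,\qquad w(j)=\max\{0,\ 1-\delta-\delta\,2^{-k}\log_2 j\}\quad(j\ge1).$$

For a set of edges $J\subseteq E$ and a cut $z$, let $\sigma_J(z)=\prod_{uv\in J}(-z_uz_v)$. Define

$$\lambda(z)=2^{-n}\sum_{J\subseteq E}w(|J|)\,\sigma_J(z),\qquad X_{ij}=\sum_z\lambda(z)\,x_{ij}(z).$$

For $U\subseteq V$ and $a\in\{\pm1\}^U$, the *marginal* $\lambda_U(a)$ is the sum of $\lambda(z)$ over the cuts $z$ that agree with $a$ on $U$.

The weight $w$ is nonnegative, nonincreasing, and zero beyond $R$. It drops by $\delta$ between 0 and 1. After that, it drops by at most $\delta2^{-k}$ each time its argument doubles.

**Proposition 2.1.** *If $G$ has girth greater than $2R$, then $\lambda_U$ is a probability distribution for every set $U$ of at most $k$ vertices, and $X_{uv}=1-\delta/2$ for every edge $uv$.*

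*Proof.* We first compute the marginals, then read off the total mass and the edge values, and finally prove nonnegativity.

1\. Let the *boundary* $\partial J$ be the set of vertices of odd degree in $J$. Then $\sigma_J(z)=(-1)^{|J|}\prod_{v\in\partial J}z_v$. Summing over a coordinate $z_v$ cancels every term with $v\in\partial J$, so

$$\lambda_U(a)=2^{-|U|}\sum_{J:\ \partial J\subseteq U}w(|J|)\,\sigma_J(a).\tag{2.1}$$

Call $J$ *small* if $|J|\le R$. Only small sets have nonzero weight. Moreover, *distinct small sets have distinct boundaries*. Otherwise their symmetric difference would be a nonempty set of at most $2R$ edges with all degrees even, and it would contain a cycle shorter than the girth.

2\. When $U=\emptyset$, the only small set in (2.1) is $\emptyset$. Hence $\lambda$, and with it every marginal, has total mass 1.

Now let $U=\{u,v\}$, where $uv$ is an edge. Boundaries have even size, so the only small sets in (2.1) are $\emptyset$ and $\{uv\}$. Hence $\lambda_U(a)=(1-w(1)a_ua_v)/4$, and $X_{uv}=(1+w(1))/2=1-\delta/2$.

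3\. Fix $U$ with $|U|\le k$, and fix $a$. Call a set $J$ occurring in (2.1) *positive* or *negative* according to the sign $\sigma_J(a)$. If there is no negative set, then $\lambda_U(a)\ge0$. Otherwise let $J_0$ be a negative set of minimum size. It is nonempty, since $\sigma_\emptyset=1$.

We have $\partial(J\triangle J_0)=\partial J\triangle\partial J_0$ and $\sigma_{J\triangle J_0}=\sigma_J\sigma_{J_0}$. So $J\mapsto J\triangle J_0$ is a bijection from the negative sets to the positive sets, and

$$2^{|U|}\lambda_U(a)=\sum_{J\text{ negative}}\Big(w(|J\triangle J_0|)-w(|J|)\Big).$$

The term $J=J_0$ equals $1-w(|J_0|)\ge\delta$. Every term is at least $-\delta2^{-k}$, because $|J\triangle J_0|\le 2|J|$ by the choice of $J_0$. A term can be below zero only if $J$ is small, and by Step 1 at most $2^k$ small sets have their boundary in $U$. The sum is therefore at least $\delta-2^k\cdot\delta2^{-k}=0$. ∎

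We apply the proposition to graphs with no large cut. The following lemma is standard (compare [13, 6]), and we prove it in Appendix A.

**Lemma 2.1.** *Let $0<\delta\le1/4$, let $C=\lceil\delta^{-2}\rceil$, and let $g\ge2$ be an integer. For every $n\ge4(2C)^g$ there is a simple graph on $n$ vertices, with at least one edge and with girth greater than $g$, in which every cut has at most $(1/2+2\delta)|E|$ edges.*

*Proof of Theorem 2.1.* Assume $\epsilon\le1$ and set $\delta=\epsilon/9$. Take $G$ from Lemma 2.1 with $g=\lceil2R\rceil$. On any set $U$ of at most $k$ vertices, $X$ is the average of cut vectors under the distribution $\lambda_U$. So $X$ satisfies every valid inequality on $U$. We may assume $k\ge3$, so that these include the inequalities of $K$. The gap is then at least

$$\frac{(1-\delta/2)|E|}{(1/2+2\delta)|E|}\ \ge\ (2-\delta)(1-4\delta)\ \ge\ 2-\epsilon.\tag{2.2}$$

This proves the theorem. ∎

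## 3 Lift-and-project constraints

### 3.1 The Sherali-Adams relaxation

We use the same relaxation as [6]. The $t$-round program has a variable $y_A$ for each set $A$ of at most $t+1$ pairs of vertices, with $y_\emptyset=1$ and $y_{\{e\}}=x_e$. Its objective is unchanged.

To obtain a constraint, take a defining inequality $\ell(x)\ge0$ of $K$ and sets of pairs $I,I'$ with $|I\cup I'|\le t$, and form the polynomial

$$p(x)=\ell(x)\prod_{e\in I}x_e\prod_{f\in I'}(1-x_f).\tag{3.1}$$

Expand $p$, reduce it using $x_e^2=x_e$, and replace each monomial $\prod_{e\in A}x_e$ by $y_A$. The program requires every linear expression obtained in this way to be nonnegative.

### 3.2 The main theorem

**Theorem 3.1** ([6]). *For every $\epsilon>0$ and every fixed $t\ge0$, the program obtained from $K$ by $t$ rounds of Sherali-Adams lift-and-project has integrality gap at least $2-\epsilon$.*

*Proof.* Take $G$ and $\lambda$ as in the proof of Theorem 2.1, with $k=2t+3$, and set

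$$y_A=\sum_z\lambda(z)\prod_{e\in A}x_e(z).$$

Then $y_\emptyset=1$ and $y_{\{e\}}=X_e$.

Consider a polynomial $p$ as in (3.1). Since each $x_e(z)$ is 0 or 1, the linear expression obtained from $p$ takes the value $\sum_z\lambda(z)\,p(x(z))$ at $y$. The function $z\mapsto p(x(z))$ is nonnegative, and it depends only on the coordinates in a set $U$ of at most $2t+3$ vertices. The value is thus the expectation of a nonnegative function under $\lambda_U$, which is a probability distribution by Proposition 2.1. Hence $y$ is feasible, and (2.2) gives the gap. ∎

## 4 Conclusion

The girth entered the main proof only through the fact that a small set of edges is determined by its boundary. Given that fact, one matching proves that all the local probabilities are nonnegative. It would be interesting to find an equally direct signed measure that survives the polynomial number of rounds reached in [2].

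## References

[1] S. Abramsky and A. Brandenburger. The sheaf-theoretic structure of non-locality and contextuality. New J. Phys. 13 (2011) 113036.

[2] M. Charikar, K. Makarychev and Y. Makarychev. Integrality gaps for Sherali-Adams relaxations. STOC 2009.

[3] A. Chiesa, P. Manohar and I. Shinkar. Testing linearity against non-signaling strategies. CCC 2018.

[4] M. Deza and H. Maehara. Metric transforms and Euclidean embeddings. Trans. Amer. Math. Soc. 317 (1990) 661-671.

[5] P. Erdős. Graph theory and probability. Canad. J. Math. 11 (1959) 34-38.

[6] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of Maxcut. SODA 2007.

[7] M. Ghosh and M. Tulsiani. From weak to strong LP gaps for all CSPs. arXiv:1608.00497.

[8] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. J. ACM 42 (1995) 1115-1145.

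[9] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. 259 (2001) 613-622.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58 (1963) 13-30.

[11] S. Khot, M. Tulsiani and P. Worah. A characterization of strong approximation resistance. STOC 2014.

[12] J. R. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015.

[13] S. Poljak and Zs. Tuza. The expected relative error of the polyhedral approximation of the max-cut problem. Oper. Res. Letters 16 (1994) 191-198.

[14] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS 2008.

[15] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. 3 (1990) 411-430.

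## A Proof of Lemma 2.1

We use Hoeffding's inequality [10]: a sum of $m$ independent $\{0,1\}$-valued variables exceeds its mean by $\delta m$ or more with probability at most $e^{-2\delta^2m}$.

Draw $m=Cn$ edges independently, each with two independent uniform endpoints. A given cut contains each edge with probability at most $1/2$. So the probability that some cut has more than $(1/2+\delta)m$ edges is at most $2^ne^{-2\delta^2m}\le(2/e^2)^n<1/2$.

Count loops and pairs of parallel edges as cycles of lengths 1 and 2. A cycle of length $j$ is specified by a sequence of $j$ vertices and a sequence of $j$ distinct draws. The expected number of cycles of length at most $g$ is therefore at most

$$\sum_{j=1}^g n^jm^j(2/n^2)^j=\sum_{j=1}^g(2C)^j\le2(2C)^g\le n/2.$$

By Markov's inequality, there are more than $n$ such cycles with probability at most $1/2$.

Choose an outcome that avoids both bad events, and delete one edge from each of these cycles. This removes at most $n\le\delta m$ edges and leaves a simple graph of girth greater than $g$ with $|E|\ge(1-\delta)m$. Since $\delta\le1/4$, every cut has at most $(1/2+\delta)m\le(1/2+2\delta)(1-\delta)m\le(1/2+2\delta)|E|$ edges. ∎

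## B A growing number of rounds

This appendix is not needed for Theorems 2.1 and 3.1. It combines our signed measure with two ideas from [6]: the random labeling of a forest, and the use of slack to absorb a small error.

**Theorem B.1.** *For every $\epsilon>0$ there is a $c>0$ such that, for all large $n$ and all $t\le c\sqrt{\log n}$, the $t$-round program has integrality gap at least $2-\epsilon$ on some graph with $n$ vertices.*

*Proof.* Assume $\epsilon\le1$. Let $\delta=\epsilon/10$, $\rho=1-\delta$ and $k=2t+3$. In Definition 1, replace $R$ and $w$ by

$$R=\left\lceil\frac{k+\ln(1/\delta)}{\delta}\right\rceil,\qquad w(0)=1,\qquad w(j)=\frac{\rho^j}{1+\delta}\ \ (1\le j\le R),\qquad w(j)=0\ \ (j>R).$$

Note that $2^k\rho^R\le\delta$. Take $G$ from Lemma 2.1 with $g=(k+1)R=O_\epsilon(k^2)$, which is possible if $c$ is small and $n$ is large. Steps 1 and 2 of the proof of Proposition 2.1 still apply. They give (2.1), total mass 1, and $X_{uv}=(1+w(1))/2=1/(1+\delta)$ on edges.

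For nonnegativity, fix $U$ with $|U|\le k$, and let $F$ be the union of the small sets with boundary in $U$. Among any $k+1$ of these sets, some nonempty subfamily has boundaries that sum to zero over $\mathbf F_2$. The sum of that subfamily has even degrees and at most $g$ edges, so it is empty. The sets therefore span a space of dimension at most $k$. Choosing a basis among them shows that $|F|\le kR$, so $F$ is a forest.

Average the nonnegative function $\prod_{uv\in F}(1-\rho z_uz_v)$ over the cuts that agree with $a$ on $U$. This gives

$$\sum_{J\subseteq F:\ \partial J\subseteq U}\rho^{|J|}\sigma_J(a)\ge0.$$

Distinct subsets of a forest have distinct boundaries, so this sum has at most $2^k$ terms. Dropping those with $|J|>R$ changes it by at most $2^k\rho^R\le\delta$. The remaining terms are exactly those of the small sets with boundary in $U$, so

$$(1+\delta)\,2^{|U|}\lambda_U(a)=\delta+\sum_{J\text{ small}:\ \partial J\subseteq U}\rho^{|J|}\sigma_J(a)\ge0.$$

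Feasibility now follows as in Theorem 3.1, and the gap is at least $2/\big((1+\delta)(1+4\delta)\big)\ge2-10\delta=2-\epsilon$. ∎
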